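# Separating Honest Withholding from Market Power: An Audit for Energy Storage Bidders in a Single-Bus Market

Claude

*Autonomous unpublished manuscript*

## Abstract

*Problem definition:* A storage unit may offer far above its physical cost because it expects high prices or because it wants to cause them. We ask whether a market operator can prevent the second behavior without restricting the first.

*Methodology/results:* We construct an audit that uses only a unit's dispatch, its price, one reported marginal value per period, and a public state such as the time of day. A risk-neutral price taker with correct beliefs can report so that it fails with probability at most $\delta$, whatever its private information. Units that fail are moved to an adaptive default bid. Consider $N$ identical units on one bus, with convex generation costs, prices between zero and a cap, and system conditions that nobody can predict beyond a finite public Markov state. Against all bidding strategies, including collusive ones, expected welfare is within $O(\sqrt{NDL\,\mathrm{SW}^*}+NDL)$ of the first best $\mathrm{SW}^*$. Here $D$ is of the order of one full charge valued at the price cap, and $L$ is logarithmic in the horizon $T$ and linear in the number of states. For a single unit, the leading term is optimal up to a factor $O(\sqrt L)$. The condition on predictability cannot be dropped. A second rule, which needs more data and protects fewer honest bidders, loses $O(\sqrt T)$ for fleets of different technologies.

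*Managerial implications:* In this setting, a monitor needs no estimate of a unit's opportunity cost. Testing the unit's own valuations against its later ones suffices to remove market power in the long run.

## 1 Introduction

Market power mitigation compares a generator's offer with its cost. For storage, most of that cost is an opportunity cost, which depends on a forecast that the monitor does not see. Harvey and Hogan [2] observed that imperfect foresight makes legitimate withholding by energy-limited resources hard to distinguish from manipulation, even after the fact.

Qin, Lestas and Xu [1] made the difficulty precise. With price expectations fixed, they showed that a price taker's offer can be arbitrarily high when prices are unbounded, and they bounded it when prices are capped. They argued that such withholding serves social welfare when storage is negligibly small, and studied large fleets by simulation. This leaves the regulator's question open: **is there a rule that leaves honest withholding alone and still delivers efficient dispatch when storage is large and may be dishonest?**

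This paper gives such a rule for the single-bus market of [1], with nonnegative capped prices. Our contributions are as follows.

1. We construct an audit that every risk-neutral price taker with correct beliefs can pass with probability $1-\delta$ (Theorem 1). Prices may have any dependence, and the bidder may have any private information.
2. We show that audit scores bound the welfare loss of a fleet of identical units, whatever its size and conduct (Theorem 2). Combined with a default bid, the audit makes the loss per period vanish against all strategies (Theorem 3). These guarantees assume that system conditions are unpredictable beyond a finite public Markov state, whose law the operator need not know. In other markets they hold with an explicit error term.
3. We show that any rule that spares honest bidders must lose almost as much in some single-unit market (Theorem 4). If a bidder has private foresight, a loss linear in the horizon can be unavoidable (Proposition 2).
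4. We obtain an $O(\sqrt T)$ guarantee for mixed fleets under the same Markov assumption, when the operator also observes past supply curves (Theorem 5). This rule protects bidders whose dispatch is optimal among all non-anticipating ones.

Section 2 reviews earlier work, and Section 3 formulates the market and the audit. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Backgrounds

### 2.1 Market Power of Storage

The efficiency of competitive storage under rational expectations is classical [3]. For strategic storage, the price of anarchy is at most $4/3$ under linear prices [4, 5] and is unbounded under general convex prices [5]. Anunrojwong et al. [4] also show that a natural mitigation measure can lower welfare, because the battery shifts to another form of withholding.

Existing tools for detection and mitigation rely on a model of the opportunity cost. Wu, Xu and Anderson [6] derive ex-post conditions from a deterministic scheduling problem. Qi and Xu [7] derive bid bounds from the operator's chance-constrained dispatch and evaluate their welfare effect by simulation. Eschenbaum [8] tests conduct by estimating a value function and reclearing the market. To our knowledge, no earlier rule both protects privately informed honest storage and guarantees near-first-best welfare against arbitrary strategies.

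### 2.2 Auditing and Calibration

The closest idea outside electricity markets is the regret audit for pricing algorithms of Hartline and coauthors [9, 10]. It certifies that a seller is nearly best responding in a repeated pricing game. A storage monopolist also best responds, so our audit must test price taking, and must do so in a dynamic problem.

We use several known ideas. Testing conduct through intertemporal optimality conditions goes back at least to Pindyck [11]. Threshold tests for forecasts appear in [12]. Our default bid combines defensive forecasting [13] with second-order multiplicative weights [14, 15]. Comparing storage with a virtual unit, as in Theorem 5, resembles the yardstick contracts of [16]. Proposition 2 is in the spirit of Stein's welfare-reducing speculation [17]. The new steps are that threshold tests remain valid under monotone bidding, and that passing them implies efficiency.

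## 3 Formulation and Preliminaries

### 3.1 Preliminary and Assumptions

There are $T\ge2$ periods of unit length. We make the following standing assumptions.

1. There are $N$ identical storage units on one bus, with arbitrary ownership. Each has known capacity $E>0$, power limit $P>0$, efficiency $\eta\in(0,1]$, discharge cost $c\ge0$ and initial state of charge (SoC) $e_0$. Subsection 4.5 allows different units.
2. The rest of the system is competitive, has convex costs, and is not coupled across periods. Prices lie in $[0,\bar\lambda]$, and energy left after period $T$ has no value.
3. The probability space is finite. No bound depends on its size.

Let $\mathcal F_t$ contain all exogenous information, including private signals and randomization, that anyone holds at the end of period $t$. A public state $s_t\in\{1,\dots,m\}$ is announced before the bids for period $t$.

### 3.2 Market Clearing Model

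Write $u_t=e_t-e_{t-1}$ for a unit's change in SoC, and $u^\pm=\max\{\pm u,0\}$. Feasibility means $e_t\in[0,E]$ and $u_t\in U=[-P/\eta,\eta P]$. The unit's injection, profit in one period and total profit are

$$x(u)=\eta u^--u^+/\eta,\qquad r(u,\lambda)=\lambda x(u)-c\eta u^-,\qquad \Pi=\sum_{t=1}^T r(u_t,\lambda_t).$$

Let $B_t(X)$ be the generation cost saved in period $t$ when the fleet injects $X$. With generation cost $G_t$ and net demand $n_t$, it equals $G_t(n_t)-G_t(n_t-X)$. The function $B_t$ is exogenous, $\mathcal F_t$-measurable and concave on $\mathbb R$, with $B_t(0)=0$ and slopes in $[0,\bar\lambda]$.

The market dispatches each unit according to its bid, at a price $\lambda_t\in\partial B_t(X_t)$, where $X_t=\sum_i x(u_{i,t})$. Put $\Gamma_t=B_t(X_t)-\lambda_tX_t$. Then $\Gamma_t\ge 0$, and

$$B_t(X)\le\Gamma_t+\lambda_tX\quad\text{for all }X. \tag{1}$$

Social welfare is

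$$\mathrm{SW}=\sum_t\Big[B_t(X_t)-c\eta\sum_i u_{i,t}^-\Big]=\sum_t\Gamma_t+\sum_i\Pi_i. \tag{2}$$

The first best $\mathrm{SW}^*\ge0$ is the maximum of $\mathbb E\,\mathrm{SW}$ over feasible dispatches adapted to $(\mathcal F_t)$. The following assumption is used only where stated.

**Assumption M (Public Markov state).** Given $\mathcal F_{t-1}$, the pair $(s_t,B_t)$ has a law $\nu(\cdot\mid s_{t-1})$ that depends only on $s_{t-1}$.

It covers independent net demand with a daily profile, where $s_t$ is the time of day, and publicly observed Markov weather regimes. It restricts neither strategies nor the dependence of prices.

### 3.3 Storage Bidding Model

Let $\mathcal H_t$ be a unit's information when it bids for period $t$. It includes all public information. Put $\mathcal G_t=\mathcal H_t\vee\sigma(\lambda_t)$, and assume $\mathcal G_t\subseteq\mathcal H_{t+1}\cap\mathcal F_t$.

Bid curves are monotone. Accordingly, a *schedule* is a feasible SoC process in which $e_t$ is $\mathcal G_t$-measurable and is nonincreasing in $\lambda_t$ on each atom of $\mathcal H_t$.

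**Definition 1 (Honest unit).** A unit is *honest* if its SoC process is a schedule that maximizes $\mathbb E\,\Pi$ among all schedules, with the price process held fixed.

We allow $\mathcal H_t$ to contain the clearing outcome of period $t$. Monotonicity is then void, and we call an honest unit *fully optimal*. This case includes the dynamic programming bidder of [1] with a correct price model and zero terminal value, however ties are rationed. In general an honest unit need not be fully optimal, since the current price may carry news that a monotone bid cannot exploit.

When mitigation is in force, a unit's honesty refers to the market in which its own alarm is ignored. That market agrees with the actual one until the alarm.

### 3.4 The Audit

Set

$$q_-=-c\eta,\quad q_+=\bar\lambda/\eta,\quad \mathcal Q=[q_-,q_+],\quad \Lambda=q_+-q_-,\quad D=\Lambda E.$$

At the end of period $t$, each unit reports a marginal value of stored energy $q_t\in I(u_t,\lambda_t)$, where

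$$I(u,\lambda)=\{q\in\mathcal Q:\ u\text{ maximizes } r(u',\lambda)+qu'\text{ over }u'\in U\}. \tag{3}$$

This is a nonempty interval. For fixed $u$, its endpoints are among $q_-$, $\eta(\lambda-c)$, $\lambda/\eta$ and $q_+$, and are nondecreasing in $\lambda$. When the unit charges or discharges at partial power, the price determines the report. We set $q_{T+1}=0$.

Divide $\mathcal Q$ into $T$ equal cells. Let $\psi_j$ be the continuous function that equals $E$ to the left of cell $j$, equals $0$ to its right, and is linear on it. A *reference* $k\in\{1,\dots,T\}^m$ selects a cell $k(s)$ for each state $s$. Define

$$Y_t(k)=(q_{t+1}-q_t)\big(\psi_{k(s_t)}(q_t)-e_t\big),\qquad S_n(k)=\sum_{t\le n}Y_t(k),\qquad A_n=E^2\sum_{t\le n}(q_{t+1}-q_t)^2 .$$

Note that $|Y_t(k)|\le E|q_{t+1}-q_t|\le D$.

The *score* $S_n(k)$ is the gain of an imaginary trader who deals at the unit's own valuations. When the report is above the reference, the trader sells the unit's inventory short. When it is below, the trader buys enough to fill the unit. Each position is closed at the next report.

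**Definition 2 (Audit).** Fix $\delta\in(0,1)$ and put $L=\log(2T^{m+1}/\delta)>1$. The *alarm* sounds at the first $n$ for which

$$\max_k S_n(k)>4\sqrt{LA_n}+4DL. \tag{4}$$

## 4 Main Results

### 4.1 Honest Withholding Passes the Audit

**Proposition 1 (Honest reports).** *Every honest unit has $\mathcal G_t$-measurable reports $q_t\in I(u_t,\lambda_t)$ such that, for every $t\le T$ and every nonincreasing $\psi:\mathcal Q\to[0,E]$,*

$$\mathbb E\big[(q_{t+1}-q_t)(\psi(q_t)-e_t)\mid\mathcal H_t\big]\le0 .$$

For a fully optimal unit, the reports are the multipliers of its SoC balance equations. In general there is an obstacle: $\psi(q_t)$ need not be monotone in the price, so it is not a deviation that the unit could have bid. The proof overcomes this by choosing multipliers of minimum norm.

**Theorem 1 (Protection of honest units).** *In every market, and whatever the other units do, an honest unit that uses the reports of Proposition 1 triggers the alarm with probability at most $\delta$.*

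The theorem does not need Assumption M and places no limit on the level of offers. The proofs are in Appendices A.1 and A.2.

### 4.2 The Score Certifies Social Welfare

We first describe the planner's problem for one unit of the fleet. Let

$$f_t(u)=B_t(Nx(u))/N-c\eta u^-,\qquad (\mathcal T_tW)(z)=\max\{f_t(z'-z)+W(z'):\ z'\in[0,E],\ z'-z\in U\}.$$

Let $\mathcal W$ be the set of concave functions on $[0,E]$ that vanish at $0$ and have slopes in $\mathcal Q$. A *value system* is a sequence of $\mathcal F_t$-measurable $W_t\in\mathcal W$, $t=0,\dots,T$, such that

$$\mathbb E[\mathcal T_tW_t(z)\mid\mathcal F_{t-1}]=W_{t-1}(z)+g_t\quad\text{for all }z, \tag{5}$$

where $g_t$ does not depend on $z$.

**Lemma 1.** *Every market has a value system with $W_T=0$. Under Assumption M, there is a value system in which $W_t$ is a fixed function of $s_t$.*

Define

$$\Delta=\inf\ \mathbb E\sum_{t=1}^T\int_0^E|W_t'(y)-\theta(s_t,y)|\,dy,$$

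where the infimum is over value systems and nonrandom measurable $\theta$ with values in $\mathcal Q$. It measures how much of the planner's marginal value the public state fails to explain. By Lemma 1, **$\Delta=0$ under Assumption M**.

**Theorem 2 (Welfare certificate).** *For all bidding and reporting strategies,*

$$\mathrm{SW}^*-\mathbb E\,\mathrm{SW}\le\sum_{i=1}^N\mathbb E\max_kS_{i,T}(k)+2ND+N\Delta .$$

The scores involve no generation costs, demand forecasts or counterfactual prices. The idea of the proof is to compare the unit's SoC with the SoC at which the planner would have the reported marginal value. The latter is a decreasing function of the report, and hence nearly a mixture of references. The same argument gives an exact statement.

**Corollary 1 (Honest withholding is efficient at any scale).** *Suppose each $B_t$ is independent of $\mathcal F_{t-1}$, with an arbitrary time-varying law. If all units are honest, then $\mathbb E\,\mathrm{SW}=\mathrm{SW}^*$.*

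This establishes the welfare alignment proposed in [1] without requiring storage to be small. It applies to every honest outcome, including asymmetric and randomized ones. The proofs are in Appendices A.3 and A.4.

### 4.3 Mitigation against Arbitrary Strategies

An alarm at index $n$ is observed at the end of period $n+1$. From period $n+2$ onward, the operator bids and reports for that unit as follows.

Let $\gamma$ range over $\{2^{-j}/D: 1\le j\le\lceil\log_2T\rceil\}$. In period $t$, define

$$\omega_t(k,\gamma)=\prod_{\tau}\big(1+\gamma Y_\tau(k)\big),\qquad \bar\psi_t=\frac{\sum_{k,\gamma}\gamma\,\omega_t(k,\gamma)\,\psi_{k(s_t)}}{\sum_{k,\gamma}\gamma\,\omega_t(k,\gamma)} . \tag{6}$$

The product runs over earlier default periods $\tau$ with the same parity as $t$, so it is known before the bid. Put $v_t(y)=\max\{q\in\mathcal Q:\bar\psi_t(q)\ge y\}$. The *default bid* consists of the usual monotone discharge and charge curves

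$$o_t(p)=c+v_t(e_{t-1}-p/\eta)/\eta,\qquad d_t(b)=\eta\,v_t(e_{t-1}+\eta b).$$

After clearing, the operator reports a $q_t\in I(u_t,\lambda_t)$ with $\bar\psi_t(q_t)=e_t$. Appendix A.5 shows that one exists. Both (4) and (6) factor over states, so they take $O(mT\log T)$ operations per period.

**Theorem 3 (Near-first-best welfare against all strategies).** *Under this rule, an honest unit using the reports of Proposition 1 is mitigated with probability at most $\delta$. For all bidding and reporting strategies, including collusive ones,*

$$\mathrm{SW}^*-\mathbb E\,\mathrm{SW}\le12\sqrt{NDL\,\mathrm{SW}^*}+151\,NDL+N\Delta, \tag{7}$$

*where $\Delta=0$ under Assumption M. In every market, each unit also earns at least $-44DL$ on every sample path.*

Since $\mathrm{SW}^*\le N\bar\lambda PT$, the loss under Assumption M is $O(\sqrt{T\log T})$ for fixed $m$, $\delta$ and physical parameters. No equilibrium or rationality assumption is needed, and the rule levies no fines. The constants are not optimized, so (7) is informative only over long horizons.

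The rule also limits transfers from consumers to storage.

**Corollary 2 (Prices and profits).** *Suppose Assumption M holds and every $B_t'$ is $\beta$-Lipschitz. Let $\lambda_t^*$ and $\Pi^*$ be the prices and expected profit per unit at a symmetric first-best dispatch. Fix $m$, $\delta$, $\beta$ and the physical parameters. Under the rule of Theorem 3, for all strategies and every unit $i$,*

$$\mathbb E\sum_t(\lambda_t-\lambda_t^*)^2=O(\sqrt{T\log T}),\qquad|\mathbb E\,\Pi_i-\Pi^*|=O(T^{3/4}\log^{1/4}T).$$

Thus manipulation gains nothing per period in the long run, and mitigation takes nothing from the competitive profit. The proofs are in Appendices A.5 and A.6.

### 4.4 Limits of Any Mitigation Rule

A general rule observes the market, may ask for any messages, and may take over a unit's dispatch at a time of its choosing. It *spares honest units at level $\delta$* if, in every market, an honest unit has messages that keep the probability of intervention at most $\delta$.

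**Theorem 4 (Undetectable withholding).** *Let $N=1$, $\eta=1$, $c=0$, $P=E$, $e_0=0$, $T=3n$ and $0<\mu\le\bar\lambda/2$. There is a market satisfying Assumption M with $m=3$, expected prices at most $3\mu/2$, and $n\mu E\le\mathrm{SW}^*\le1.4\,n\mu E$, with the following property. Against every rule that spares honest units at level $1/4$, some strategy causes*

$$\mathrm{SW}^*-\mathbb E\,\mathrm{SW}\ge\tfrac1{90}\min\big\{\mathrm{SW}^*,\sqrt{D\,\mathrm{SW}^*}\big\}.$$

*If left alone, this strategy earns more in expectation than the competitive profit.*

The market is fixed before the rule, so the bound holds even for an operator whose model is exactly right. The loss comes from the duty to spare a bidder who would be right if that model were wrong. When $\mathrm{SW}^*\ge DL$, the bound matches (7) up to a factor $O(\sqrt L)$.

As $\bar\lambda\to\infty$ with expected prices bounded, a constant fraction of the value of storage is lost under every such rule. This is the ex-post counterpart of unbounded withholding in [1].

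**Proposition 2 (Private foresight).** *There is a single-unit market with $T=3n$ and independent, periodically distributed $B_t$, in which an honest unit with a private signal yields expected welfare $0.61n$. A planner without the signal obtains $0.625n$. Every rule that spares honest units at level $\delta$ yields at most $(0.61+\delta)n$ against this unit.*

So Assumption M cannot be weakened to a condition on the law of $(s_t,B_t)$ alone, even if the benchmark ignores private information. The proofs are in Appendices A.7 and A.8.

### 4.5 Fleets of Different Technologies

**Theorem 5 (Mixed fleets).** *Let the units have different capacities, power limits, efficiencies, costs and initial SoCs. Suppose the operator observes and publishes $B_t$ after each period. There is a rule, independent of $\nu$, with the following properties.*

*(a) In every market, a fully optimal honest unit is mitigated with probability at most $\delta$.*

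*(b) Under Assumption M and for all strategies, $\mathrm{SW}^*-\mathbb E\,\mathrm{SW}\le C\sqrt{T\log(2/\delta)}$. The constant $C$ depends only on $m$, $\bar\lambda$ and the fleet parameters.*

The rate does not deteriorate with the number of technologies. The rule compares each unit with a virtual copy that trades at the actual prices. Its default schedules need not be monotone in the price, and we make no claim about its computational cost. The proof is in Appendix A.9.

## 5 Illustrative Example

Take one lossless unit with $E=1$, $P=2$, $c=0$ and $e_0=0$. Off-peak and peak periods alternate. If the unit cycles a quantity $a\le1$, the prices are $1+a$ and $4-a$. Welfare per cycle is $3a-a^2$, and profit is $a(3-2a)$. The power limit never binds, so $q_t=\lambda_t$.

An honest unit cycles $a=1$, which is efficient. It is full before every price rise and empty before every fall. Every $Y_t(k)$ is therefore nonpositive, and the alarm never sounds.

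A monopolist cycles $a=3/4$, which gives prices $7/4$ and $13/4$ and wastes $5/16$ per cycle. A reference between the two prices buys the unused quarter of the capacity off peak and gains $3/8$ per cycle. The score thus exceeds the welfare loss. It grows linearly, while the threshold in (4) grows as a square root, so the alarm sounds if the horizon is long enough.

## 6 Conclusion

For identical units on one bus with capped prices and no private foresight, an operator can leave honest withholding alone and still obtain asymptotically first-best welfare against every strategy. The audit needs one reported number per unit and period. Its loss has nearly the best possible dependence on the price cap and the value of storage.

The protection covers risk-neutral bidders with correct beliefs. It does not extend to risk-averse or persistently mistaken bidders. Transmission networks, negative prices, monotone default bids for mixed fleets, and the remaining factor $\sqrt L$ are left open.

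## Appendix

### A.1 Proof of Proposition 1

Extend $r(\cdot,\lambda)$ from $U$ to a concave function $\tilde r$ on $\mathbb R$, with slope $-q_+$ to the right of $U$ and slope $-q_-$ to its left. Then $I(u,\lambda)=-\partial\tilde r(u,\lambda)$ for $u\in U$.

**Step 1: Removing the power limits.** Let $z_t\in[0,E]$ be any sequence and $y_0\in[0,E]$. Define $y_t$ as the point of $y_{t-1}+U$ closest to $z_t$. It lies between $y_{t-1}$ and $z_t$, so $y$ is feasible.

Put $a_t=z_t-y_t$ and $h(a)=\max\{q_-a,q_+a\}\ge0$. If $a_t>0$, then $y$ charges at full power and $q_+\in I(y_t-y_{t-1},\lambda_t)$. If $a_t<0$, then $q_-$ lies in this interval. In all cases some $q$ in the interval satisfies $qa_t=h(a_t)$. By concavity,

$$\tilde r(z_t-z_{t-1},\lambda_t)-r(y_t-y_{t-1},\lambda_t)\le-q(a_t-a_{t-1})\le h(a_{t-1})-h(a_t). \tag{8}$$

Let $\mathcal Z$ be the convex set of processes that satisfy the definition of a schedule except for the power limits. If $z\in\mathcal Z$ and $y_0=z_0=e_0$, then $y$ is a schedule, because $y_{t-1}$ is $\mathcal H_t$-measurable and projection onto an interval is monotone. Summing (8) shows that the honest process $e$ maximizes $\mathbb E\sum_t\tilde r(z_t-z_{t-1},\lambda_t)$ over $\mathcal Z$.

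**Step 2: Multipliers.** This objective is a finite concave function on a finite-dimensional space. The optimality condition and the sum rule for supergradients give $\mathcal G_t$-measurable $q_t\in I(u_t,\lambda_t)$ with

$$\mathbb E\sum_t(q_{t+1}-q_t)(z_t-e_t)\le0\quad\text{for all }z\in\mathcal Z.$$

The set $\mathcal Z$ is a product over periods and atoms of $\mathcal H_t$. Hence

$$\mathbb E[(q_{t+1}-q_t)(z_t-e_t)\mid\mathcal H_t]\le0\quad\text{for all }t\text{ and }z\in\mathcal Z. \tag{9}$$

**Step 3: Choosing the multipliers.** Fix $t$ and an atom of $\mathcal H_t$. Index its possible prices by $j=1,\dots,J$ in increasing order, with conditional probabilities $\pi_j$. Let $e^j$, $q^j$ and $I^j$ be the corresponding SoC, report and interval. Let $b^j$ be the corresponding value of $\mathbb E[q_{t+1}\mid\mathcal G_t]$. Define

$$\sigma_l=\sum_{j\le l}\pi_j(b^j-q^j),\qquad\sigma^*=\max_{0\le l\le J}\sigma_l .$$

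For a nonincreasing vector $z\in[0,E]^J$,

$$\sum_j\pi_j(b^j-q^j)z^j=\int_0^E\sigma_{\#\{j:z^j>y\}}\,dy .$$

Thus (9) holds exactly when $\sigma_{\#\{j:e^j>y\}}=\sigma^*$ for almost every $y\in(0,E)$. In that case $\sum_j\pi_j(b^j-q^j)e^j=E\sigma^*$.

Among vectors in $\prod_jI^j$ that satisfy (9) and have the same mean $\sum_j\pi_jq^j$, choose one that minimizes $\sum_j\pi_j(q^j)^2$. This preserves $\mathbb E[q_t\mid\mathcal H_t]$, and hence $\mathbb E[q_t\mid\mathcal G_{t-1}]$. The choices for different periods therefore do not interfere.

We claim that $q^j\le q^{j+1}$ whenever $1\le j<J$ and $\sigma_j<\sigma^*$. For such $j$, the characterization of (9) forces $e^j=e^{j+1}$. The endpoints of $I^j$ are then at most those of $I^{j+1}$. If $q^j>q^{j+1}$, lower $q^j$ by $\epsilon/\pi_j$ and raise $q^{j+1}$ by $\epsilon/\pi_{j+1}$. For small $\epsilon$, both stay in their intervals. Only $\sigma_j$ changes, and it stays below $\sigma^*$. The sum of squares decreases, which is a contradiction.

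Cut $\{1,\dots,J\}$ into blocks after each index $j$ with $\sigma_j=\sigma^*$. By the claim, $q^j$ is nondecreasing on each block. So for every $y$, the set $\{j:\psi(q^j)>y\}$ meets each block in an initial segment. The sum of $\pi_j(b^j-q^j)$ over this segment is at most $\sigma^*$ in the first block. It is at most $0$ in every other block, since those begin just after a maximum of $\sigma$. Integrating over $y\in(0,E)$ gives

$$\sum_j\pi_j(b^j-q^j)\psi(q^j)\le E\sigma^*=\sum_j\pi_j(b^j-q^j)e^j .\qquad\square$$

### A.2 Proof of Theorem 1

Let $\gamma$ range over the grid of Subsection 4.3.

**Lemma 2.** *Fix $k$ and a set $\mathcal N$ of periods. Suppose that, for every $\gamma$, the products of $1+\gamma Y_t(k)$ over the odd and over the even periods in $\mathcal N$ are both at most $e^L$. Then*

$$\sum_{t\in\mathcal N}Y_t(k)\le4\sqrt{LA}+4DL,\qquad\text{where } A=E^2\sum_{t\in\mathcal N}(q_{t+1}-q_t)^2 .$$

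*Proof.* We have $|\gamma Y_t|\le1/2$, and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. Hence $\sum_{\mathcal N}Y_t\le\gamma A+2L/\gamma$ for every $\gamma$ in the grid.

The case $A=0$ is trivial. Otherwise put $\gamma^*=\sqrt{2L/A}$, which is at least $1/(D\sqrt T)$ because $A\le TD^2$. If $\gamma^*\ge1/(2D)$, the choice $\gamma=1/(2D)$ gives the bound $\sqrt{2LA}+4DL$. If not, the grid contains a point of $(\gamma^*/2,\gamma^*]$, which gives $\frac52\sqrt{2LA}\le4\sqrt{LA}$. $\square$

For an honest unit, $Y_t(k)$ is $\mathcal H_{t+2}$-measurable, taking $\mathcal H_t=\mathcal F_T$ for $t>T$. The state $s_t$ is $\mathcal H_t$-measurable, so Proposition 1 gives $\mathbb E[Y_t(k)\mid\mathcal H_t]\le0$.

For each $k$, $\gamma$ and parity, the running product of $1+\gamma Y_t(k)$ is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. There are at most $2T^{m+1}$ such products. With probability at least $1-\delta$, none exceeds $e^L$, and Lemma 2 excludes (4) for every $n$. $\square$

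### A.3 Proof of Lemma 1

The function $f_t$ is concave, because $x$ is concave and $B_t$ is concave and nondecreasing. Its slopes lie in $-\mathcal Q$. For $W\in\mathcal W$, the function $\mathcal T_tW$ is therefore concave.

To bound its slopes, take $z<y$.

- If $z'$ is optimal from $z$, then $y'=\min\{z'+y-z,E\}$ is feasible from $y$. This move splits the extra energy $y-z$ between a higher final SoC and a lower $u$. Each part earns at least $q_-$ per unit, so $\mathcal T_tW(y)-\mathcal T_tW(z)\ge q_-(y-z)$.
- If $y'$ is optimal from $y$, then $z'=\max\{y'-y+z,0\}$ is feasible from $z$. The same argument gives $\mathcal T_tW(y)-\mathcal T_tW(z)\le q_+(y-z)$.

So $\mathcal T_tW-\mathcal T_tW(0)\in\mathcal W$, and backward recursion from $W_T=0$ gives a value system.

Under Assumption M, write $\mathcal T_B$ for the operator with benefit function $B$. Consider the map

$$(W^s)_s\ \longmapsto\ \Big(\int\big[\mathcal T_BW^{s'}(\cdot)-\mathcal T_BW^{s'}(0)\big]\,\nu(ds',dB\mid s)\Big)_s .$$

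It sends the compact convex set $\mathcal W^m$ into itself and is continuous in the supremum norm. By Schauder's theorem it has a fixed point, and $W_t=W^{s_t}$ satisfies (5). $\square$

### A.4 Proofs of Theorem 2 and Corollary 1

Fix a value system and one unit. Let $z_t\in[0,E]$ be any $\mathcal F_t$-adapted process with $z_0=e_0$. It need not satisfy the power limits. Put

$$\epsilon_t=\max_y[W_t(y)-q_ty]-[W_t(z_t)-q_tz_t].$$

We first prove

$$\frac{\mathrm{SW}^*}N-\mathbb E\Big[\Pi+\frac1N\sum_t\Gamma_t\Big]\le\mathbb E\Big[\sum_t(q_{t+1}-q_t)(z_t-e_t)+\sum_t\epsilon_t+\max W_T-\min W_T\Big]. \tag{10}$$

Welfare is concave and symmetric in the units' dispatches, so some first-best dispatch is symmetric. Its SoC $e^*$ satisfies $f_t(u_t^*)+W_t(e_t^*)\le\mathcal T_tW_t(e_{t-1}^*)$. By (5),

$$\mathrm{SW}^*/N\le\mathbb E\Big[W_0(e_0)+\sum_tg_t-W_T(e_T^*)\Big]. \tag{11}$$

Next, (1) and (3) give, for every $u\in U$,

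$$f_t(u)\le\Gamma_t/N+r(u,\lambda_t)\le\Gamma_t/N+r(u_t,\lambda_t)+q_t(u_t-u).$$

Take $u=z'-z_{t-1}$, where $z'$ attains $\mathcal T_tW_t(z_{t-1})$. Since $W_t(z')-q_tz'\le W_t(z_t)-q_tz_t+\epsilon_t$,

$$\mathcal T_tW_t(z_{t-1})\le\Gamma_t/N+r(u_t,\lambda_t)+q_t(u_t-z_t+z_{t-1})+W_t(z_t)+\epsilon_t .$$

By (5), the left side has the same expectation as $W_{t-1}(z_{t-1})+g_t$. Summation by parts gives

$$\sum_tq_t(u_t-z_t+z_{t-1})=\sum_t(q_{t+1}-q_t)(z_t-e_t).$$

Summing over $t$ and comparing with (11) proves (10).

**Theorem 2.** Fix $\theta$ as in the definition of $\Delta$. For $y\in[0,E]$, let $k_y$ be the reference that selects, in each state $s$, the first cell containing $\theta(s,y)$. Put

$$\chi_t(y)=\psi_{k_y(s_t)}(q_t)/E\in[0,1],\qquad z_t=\int_0^E\chi_t(y)\,dy .$$

Then

$$\sum_t(q_{t+1}-q_t)(z_t-e_t)=\frac1E\int_0^ES_T(k_y)\,dy\le\max_kS_T(k).$$

Write $w=W_t'$. As $w$ is nonincreasing, $W_t(z_t)-q_tz_t=\int_0^{z_t}(w-q_t)\ge\int_0^E\chi_t\,(w-q_t)$. Therefore

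$$\epsilon_t\le\int_0^E\big[(w-q_t)^+-\chi_t\,(w-q_t)\big]\,dy .$$

The integrand is at most $|w-q_t|$, and it is nonzero in only two cases. Either $w>q_t$ and $q_t$ is above the left end of the selected cell, or $w<q_t$ and $q_t$ is below its right end. In both cases $|w-q_t|\le|w-\theta(s_t,y)|+\Lambda/T$.

The terms $\Lambda/T$ contribute $D$ in total, and $\max W_T-\min W_T\le D$. Taking the infimum over value systems and $\theta$ gives

$$\frac{\mathrm{SW}^*}N-\mathbb E\Big[\Pi+\frac1N\sum_t\Gamma_t\Big]\le\mathbb E\max_kS_T(k)+2D+\Delta . \tag{12}$$

Summing over units and using (2) proves the theorem. $\square$

**Corollary 1.** Under independence, the value system with $W_T=0$ is nonrandom. Let $z_t$ be the largest maximizer of $W_t(y)-q_ty$, with the reports of Proposition 1. Then $\epsilon_t=0$, and $z_t$ is a nonrandom nonincreasing function of $q_t$. By Proposition 1, the right side of (10) is nonpositive. Now sum over units. $\square$

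### A.5 Proof of Theorem 3

The statement about honest units is Theorem 1.

**Step 1: The default report exists.** The function $\bar\psi_t$ is continuous and nonincreasing, with $\bar\psi_t(q_-)=E$ and $\bar\psi_t(q_+)=0$. Under the default bid, the cleared dispatch maximizes $r(u,\lambda_t)+\int_0^{e_{t-1}+u}v_t$ over feasible $u$.

By the sum rule, there is $q\in\mathbb R$ such that $u_t$ maximizes $r(u,\lambda_t)+qu$ on $U$ and $e_t$ maximizes $\int_0^y(v_t-q)$ over $y\in[0,E]$. If $q>q_+$, then $u_t>0$ and $e_t=0$, which is impossible. If $q<q_-$, then $u_t<0$ and $e_t=E$, which is also impossible. So $q\in I(u_t,\lambda_t)$.

Finally, $v_t(y)>q$ for $y<\bar\psi_t(q)$, and $v_t(y)<q$ for $y>\bar\psi_t(q)$. Hence $e_t=\bar\psi_t(q)$.

**Step 2: Every score stays small.** In a default period, $e_t=\bar\psi_t(q_t)$ implies

$$\sum_{k,\gamma}\gamma\,\omega_t(k,\gamma)Y_t(k)=0,$$

whatever $q_{t+1}$ turns out to be. For each parity, the total weight $\sum_{k,\gamma}\omega_t(k,\gamma)$ therefore keeps its initial value, which is at most $e^L$. All weights are positive, so Lemma 2 applies to the set of default periods.

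If the alarm sounds at $n$, then (4) fails at $n-1$, and $Y_n$ and $Y_{n+1}$ are each at most $D$. Put $M=DL$ and $a=\sqrt{LA_T}$. With or without an alarm, on every sample path,

$$S:=\max_kS_T(k)\le8a+10M. \tag{13}$$

**Step 3: Profit controls the variation of the reports.** The average of $\psi_1,\dots,\psi_T$ is $\psi(q)=E(q_+-q)/\Lambda$. It is the derivative of $\Phi(q)=-E(q_+-q)^2/(2\Lambda)$, which takes values in $[-D/2,0]$. Expanding this quadratic gives

$$\sum_t\psi(q_t)(q_{t+1}-q_t)=\Phi(q_{T+1})-\Phi(q_1)+\frac{A_T}{2D}\ge\frac{A_T}{2D}-\frac D2 .$$

By (3), $r(u_t,\lambda_t)+q_tu_t\ge0$. Therefore

$$\sum_te_t(q_{t+1}-q_t)=-q_1e_0-\sum_tq_tu_t\le D+\Pi .$$

The maximum score is at least the average score of the $T$ constant references. Hence

$$S\ge\frac{a^2}{2M}-\Pi-\frac32M. \tag{14}$$

**Step 4: Conclusion.** Combining (13) and (14) gives $(a-8M)^2\le2M\Pi+87M^2$. Thus $\Pi\ge-44M$, and

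$$S\le74M+8\sqrt{2M\Pi+87M^2}. \tag{15}$$

By (2), $\sum_i\mathbb E\,\Pi_i\le\mathbb E\,\mathrm{SW}\le\mathrm{SW}^*$. Jensen's inequality then gives

$$\sum_i\mathbb E\,S_i\le(74+8\sqrt{87})NM+8\sqrt{2NM\,\mathrm{SW}^*}.$$

Theorem 2 now yields (7). $\square$

### A.6 Proof of Corollary 2

Use stars for the symmetric first-best dispatch, so that $\lambda_t^*=B_t'(X_t^*)$ and $\mathrm{SW}^*=\mathbb E\sum_t\Gamma_t^*+N\Pi^*$.

Mix one unit's first-best dispatch with any other feasible adapted dispatch, and let the weight of the latter tend to zero. Since $x$ is concave and $u^-$ is convex, optimality shows that no such dispatch earns more than $\Pi^*$ in expectation at the prices $\lambda^*$.

A concave function with a $\beta$-Lipschitz derivative satisfies

$$B_t(X_t)\le\Gamma_t^*+\lambda_t^*X_t-(\lambda_t-\lambda_t^*)^2/(2\beta).$$

Summing gives $\mathbb E\sum_t(\lambda_t-\lambda_t^*)^2\le2\beta(\mathrm{SW}^*-\mathbb E\,\mathrm{SW})$. The first claim follows from (7).

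By Cauchy–Schwarz, $R:=P\,\mathbb E\sum_t|\lambda_t-\lambda_t^*|=O(T^{3/4}\log^{1/4}T)$. Revaluing unit $i$'s dispatch at $\lambda^*$ gives $\mathbb E\,\Pi_i\le\Pi^*+R$.

For the other direction, $\Gamma_t\le\Gamma_t^*+NP|\lambda_t-\lambda_t^*|$. With (12), (15) and $\Pi_i\le\bar\lambda PT$, this gives $\mathbb E\,\Pi_i\ge\Pi^*-R-O(\sqrt{T\log T})$. $\square$

### A.7 Proof of Theorem 4

Put $\alpha=\min\{1/2,\sqrt{\bar\lambda/(32n\mu)}\}$. Define two markets $\mathsf M_-$ and $\mathsf M_+$, each consisting of $n$ independent cycles of three periods.

1. In the first period, $B=0$.
2. In the second, $B$ has slope $(1+\alpha)\mu$ below $0.8E$ and slope $\mu$ above it.
3. In the third, $B(X)=\zeta X$. In $\mathsf M_\pm$, the price $\zeta$ equals $\bar\lambda$ with probability $p_\pm=(1\pm\alpha)\mu/\bar\lambda$, and is zero otherwise.

The true market is $\mathsf M_-$. Consider the strategy that fills the unit in the first period, sells $0.75E$ in the second, and sells the rest in the third. The second price is then $(1+\alpha)\mu$.

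In $\mathsf M_+$ this price equals $\mathbb E\zeta$, so the strategy is honest there. It therefore has messages that avoid intervention in $\mathsf M_+$ with probability at least $3/4$. Use the same messages in $\mathsf M_-$.

The relative entropy between the two laws of $(\zeta_1,\dots,\zeta_n)$ is at most

$$n\,\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{16n\alpha^2\mu}{\bar\lambda}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So in $\mathsf M_-$ the rule never intervenes with probability at least $1/4$.

In $\mathsf M_-$, a cycle with second-period injection $X\le E$ has conditional expected welfare at most $B(X)+(1-\alpha)\mu(E-X)$. The maximum is $\mu E(1+0.8\alpha)$, attained at $X=E$. Thus $\mathrm{SW}^*=n\mu E(1+0.8\alpha)$, and the competitive profit is $n\mu E$.

At $X=0.75E$, the welfare bound equals $\mu E(1+0.5\alpha)$. This is also the strategy's expected profit per cycle when left alone. Each cycle has $X=0.75E$ with probability at least $1/4$, so the expected loss is at least $0.075\,\alpha n\mu E$. Using $n\mu E\ge\mathrm{SW}^*/1.4$ and $D=\bar\lambda E$,

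$$0.075\,\alpha n\mu E\ge0.075\min\Big\{\frac{\mathrm{SW}^*}{2.8},\sqrt{\frac{D\,\mathrm{SW}^*}{44.8}}\Big\}\ge\frac1{90}\min\big\{\mathrm{SW}^*,\sqrt{D\,\mathrm{SW}^*}\big\}.\qquad\square$$

### A.8 Proof of Proposition 2

Take $E=P=\eta=\bar\lambda=1$ and $c=e_0=0$, with independent cycles of three periods. In the first period, $B=0$. In the second, $B$ has slope $3/4$ below $\kappa$ and slope $1/4$ above it. In the third, $B(X)=\zeta X$. The variables $\kappa\in\{0.1,0.9\}$ and $\zeta\in\{0,1\}$ are independent and uniform.

A planner without a signal fills the unit, sells $\kappa$ in the second period and sells the rest in the third. Its expected welfare is $0.625$ per cycle.

Before its second bid, the unit receives a signal $\xi$. With probability $0.6$ the signal equals $\zeta$, and otherwise it equals $\mathbf 1\{\kappa=0.9\}$. Then

$$\mathbb E[\zeta\mid\xi=1]=0.8,\qquad\mathbb E[\zeta\mid\xi=0]=0.2,\qquad\mathbb E[\kappa\mid\xi=0]=0.34 .$$

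The unit fills in the first period and empties by the third. In the second period it holds everything if $\xi=1$, and the price is $3/4<0.8$. It sells everything if $\xi=0$, and the price is $1/4>0.2$. The price reveals nothing beyond $\xi$, so the unit is honest.

Its expected welfare per cycle is $\frac12(0.8)+\frac12(0.25+0.34/2)=0.61$. Its realized welfare is nonnegative, and no dispatch yields more than $1$ per cycle. An intervention of probability at most $\delta$ therefore adds at most $\delta n$. $\square$

### A.9 Proof of Theorem 5

Subscripts $i$ mark the quantities of unit $i$. The letter $C$ denotes constants that depend only on $m$, $\bar\lambda$ and the fleet parameters.

Let $\mathcal W$ now consist of the concave functions on $\prod_i[0,E_i]$ that vanish at $0$ and have slopes in $\mathcal Q_i$ along coordinate $i$. Define $\mathcal T_B$ using the joint benefit $f_B(u)=B(\sum_ix_i(u_i))-\sum_ic_i\eta_iu_i^-$. The proof of Lemma 1 applies one coordinate at a time, so every transition law has a fixed point in $\mathcal W^m$.

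**The rule.** Before period $t$, suppose $n_s$ successors $(s',B)$ of state $s$ have been observed. Estimate $\nu(\cdot\mid s)$ by the empirical law of the first $2^{\lfloor\log_2n_s\rfloor}$ of them, using a fixed arbitrary law if $n_s=0$. Let $(\widehat W_t^s)_s$ be a fixed point for these estimates. It is recomputed only when they change, which happens at most $m(1+\log_2T)$ times.

A virtual fleet starts at $z_0=e_0$. In period $t$ it moves to the feasible $z_t$ that maximizes

$$\sum_ir_i(z_{i,t}-z_{i,t-1},\lambda_t)+\widehat W_t^{s_t}(z_t)-\|z_t\|^2/T .$$

The maximizer is unique and continuous in $\lambda_t$.

Unit $i$ triggers an alarm when its cumulative profit falls short of its virtual copy's by more than $D_i(1+\sqrt{2T\log(1/\delta)})$. Afterwards, at each price, it moves to the feasible SoC closest to $z_{i,t}$. These schedules are continuous in the price, so Kakutani's theorem gives a clearing price.

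**Part (a).** For a fully optimal unit, $\mathcal G_t=\mathcal H_t$, and its virtual SoC belongs to $\mathcal Z$. By (3), its shortfall after $n$ periods is at most

$$\sum_{t\le n}q_t(u_t-z_t+z_{t-1})\le\sum_{t<n}(q_{t+1}-q_t)(z_t-e_t)+D_i .$$

By (9), the last sum is a supermartingale with increments bounded by $D_i$. The maximal Azuma–Hoeffding inequality proves (a).

**Part (b).** By (8), a unit's shortfall grows by at most $D_i$ after its alarm. The shortfall in the period of the alarm is at most $C$. Writing $\rho_t$ for the virtual fleet's profit in period $t$, we obtain from (2)

$$\mathrm{SW}\ge\sum_t(\Gamma_t+\rho_t)-C\sqrt{T\log(2/\delta)} . \tag{16}$$

By (1) and the choice of $z_t$,

$$\Gamma_t+\rho_t+\widehat W_t^{s_t}(z_t)\ge\mathcal T_{B_t}\widehat W_t^{s_t}(z_{t-1})-C/T .$$

A first-best dispatch satisfies

$$f_{B_t}(u_t^*)+\widehat W_t^{s_t}(e_t^*)\le\mathcal T_{B_t}\widehat W_t^{s_t}(e_{t-1}^*).$$

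Let $\varepsilon_t$ be the largest difference between the true and estimated expectations, at state $s_{t-1}$, over the class

$$\mathcal C=\{(s',B)\mapsto\mathcal T_BW^{s'}(z):\ (W^s)_s\in\mathcal W^m,\ z\in\textstyle\prod_i[0,E_i]\}.$$

Subtract the two inequalities and condition on $\mathcal F_{t-1}$. By the fixed-point equation, the conditional mean of $\mathcal T_{B_t}\widehat W_t^{s_t}(e^*_{t-1})-\mathcal T_{B_t}\widehat W_t^{s_t}(z_{t-1})$ is at most

$$\widehat W_t^{s_{t-1}}(e_{t-1}^*)-\widehat W_t^{s_{t-1}}(z_{t-1})+2\varepsilon_t .$$

The value terms are bounded, and they telescope except when the estimates change. Therefore

$$\mathrm{SW}^*-\mathbb E\sum_t(\Gamma_t+\rho_t)\le2\sum_t\mathbb E\,\varepsilon_t+C(1+\log T). \tag{17}$$

It remains to bound $\varepsilon_t$. Let $\bar P=\sum_iP_i$. The minimax theorem gives

$$\mathcal T_BW(z)=\min_{0\le\lambda\le\bar\lambda}\Big\{\max_{|X|\le\bar P}[B(X)-\lambda X]+H_{W,z}(\lambda)\Big\},$$

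$$H_{W,z}(\lambda)=\max_{z'\text{ feasible from }z}\Big[\sum_ir_i(z_i'-z_i,\lambda)+W(z')\Big].$$

Each $H_{W,z}$ is a bounded $\bar P$-Lipschitz function of one variable, whatever the number of technologies. Hence $\mathcal C$ has supremum-norm covering numbers at most $\exp(C/\epsilon)$.

Dudley's entropy bound [18] states that, for $l$ independent and identically distributed samples, the expected uniform deviation over a bounded class is at most a constant times $l^{-1/2}\int\sqrt{1+\log N(\epsilon)}\,d\epsilon$. Here $N(\epsilon)$ is the covering number, and the integral runs up to the bound on the class. For $\mathcal C$ this is at most $C/\sqrt l$.

Under Assumption M, the successive successors of each state are independent and identically distributed, after extending them beyond $T$ by independent draws. An estimate based on $2^j$ samples is used for at most $2^j$ departures from its state. Thus

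$$\sum_t\mathbb E\,\varepsilon_t\le C+C\sum_{2^j\le T}2^{j/2}\le C\sqrt T .$$

Together with (16) and (17), this proves (b). $\square$
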